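\documentclass[11pt,a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dS}{\mathbb{S}}
\newcommand{\dC}{\mathbb{C}}
\newcommand{\ve}{\varepsilon}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{Optimal Entry Times of the Generalized Newton Method\\ for Polynomial Systems Regular at Infinity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
The generalized Newton method of Burachik, Caldwell and Kaya takes Newton steps in new variables $s(x)$. We study how many iterations it needs to reach a fixed ball from all starting points of norm at most $R$. We consider polynomial systems of degree $d\ge2$ whose leading part has a nonsingular Jacobian off the origin, and we let the ball depend on the system. The classical method needs order $\ln R$ iterations. For odd $d$, we prove that the choice $s_i(x)=x_i^d$ needs at most $\ln\ln R/\ln\frac d{d-1}+O(1)$, and that no odd coordinatewise $s$ obeying a mild growth condition does better on all such systems. Other coordinatewise choices make the count grow arbitrarily slowly, but none keeps it bounded for all systems. In contrast, in each dimension $n\ge2$ we construct one smooth $s$ for which two iterations suffice, from every starting point and for every such system of every degree. No $s$ achieves this in one iteration.
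\end{abstract}

\noindent{\bf Key words:} Newton's method; change of variables; polynomial equations; lower bounds.

\section{Introduction}

Let $f:\dR^n\to\dR^n$ be a polynomial map, and consider the problem
\begin{equation}\label{prob}
f(x)={\bf 0}\,,\quad x\in\dR^n.
\end{equation}
Without an estimate of the solutions, Newton's method must be started somewhere in a large search domain. Its first task is then to come in from far away, and it does this slowly. For a complex polynomial of degree $d$, a distant iterate is only multiplied by about $1-1/d$ at each step. This first phase is a known cost in the global theory of the method; see Hubbard, Schleicher and Sutherland \cite{HSS} and Randig, Schleicher and Stoll \cite{RSS}.

Burachik, Kaya and Sabach \cite{BKS}, for $n=1$, and Burachik, Caldwell and Kaya \cite{BCK}, for general $n$, proposed to apply Newton's method to $f\circ s^{-1}$ for a suitable \emph{generalizing function} $s$. Changes of variables also appear in the work of Manton \cite{Manton}, of Brenner and Canc\`es \cite{BC}, and in nonlinear right preconditioning \cite{BKST}. The theorems of \cite{BCK} are local, but its most striking experiments concern distant starting points. For a cubic system in two variables, the choice $s_i(x)=x_i^3$ takes on average $6.1$, $6.3$ and $6.8$ iterations on $[-R,R]^2$ with $R=3$, $10$ and $100$. On the last domain it succeeds in fewer than $14$ iterations from $100.0\%$ of the starting points, against $9.8\%$ for the classical method. All the functions $s$ tested in \cite{BCK} act on each coordinate separately, and the systematic choice of $s$ is left open.

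We ask how far this gain can be pushed. Our measure is the \emph{entry time}, the number of iterations needed to reach a fixed ball from all starting points of norm at most $R$. The ball may depend on $s$ and $f$, but not on $R$. If $f$ is injective, then $s=f$ solves \eqref{prob} in one step, so the question has content only when one $s$ must serve many systems. We consider all systems of degree $d\ge2$ that are \emph{regular at infinity}, meaning that the homogeneous part of degree $d$ has a nonsingular Jacobian off the origin. Table~\ref{tbl} gives the answer. Its first row is classical. We know of no earlier bounds of the kind in the other three rows.

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Generalizing functions & Attained by some $s$ & Lower bound for every $s$\\
\midrule
the identity & $\kappa_d\ln R+O(1)$ & $\kappa_d\ln R-O(1)$\\
coordinatewise, odd, with growth \eqref{growth} & $\kappa_d\ln\ln R+O(1)$ & $\kappa_d\ln\ln R-O(1)$\\
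coordinatewise & arbitrarily slow growth & unbounded\\
arbitrary, $n\ge2$ & $2$ & $2$\\
\bottomrule
\end{tabular}
\caption{\small Entry times for systems regular at infinity, with $\kappa_d:=1/\ln\frac d{d-1}$. The last three lower bounds hold for each odd $d\ge3$, on suitable translates of one explicit system.}
\label{tbl}
\end{table}

The second row shows that the cube-generalized method of \cite{BCK} is optimal for cubic systems, up to an additive constant, within a natural class. The last row is our main result. A single $s$, chosen without knowledge of the system or even of its degree, ends the first phase in two iterations from anywhere. For the wider class in which the leading part has a nonsingular Jacobian at some point, the same $s$ does so from a proportion of $[-R,R]^n$ that tends to one. This class contains all four polynomial test problems of \cite{BCK}.

Section~\ref{sec:prel} contains the definitions and assumptions, and the bounds for the classical and power methods. Section~\ref{sec:low} proves the lower bounds. Section~\ref{sec:up} constructs the generalizing functions in the last two rows of the table. Section~\ref{sec:ex} gives a well-conditioned two-step example for even $n$ and known degree. The last section discusses limitations and open questions.

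\section{Preliminaries}\label{sec:prel}

We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ and $B[x,r]$ for open and closed balls, $\dS$ for the unit sphere of $\dR^n$, and $J_f$ for the Jacobian of $f$. Smooth means ${\cal C}^\infty$.

\begin{definition}
A \emph{generalizing function} is an injective ${\cal C}^1$ map $s:\dR^n\to\dR^n$. It is \emph{coordinatewise} if $s(x)=(s_1(x_1),\dots,s_n(x_n))$. The \emph{generalized Newton method} of \cite{BCK} is $x^{k+1}=g(x^k)$, where
\begin{equation}\label{GN}
s(g(x))=s(x)+J_s(x)v_f(x),\qquad v_f(x):=-[J_f(x)]^{-1}f(x).
\end{equation}
The point $g(x)$ is defined when $J_f(x)$ is nonsingular and $s(x)+J_s(x)v_f(x)\in s(\dR^n)$.
\end{definition}

As in the experiments of \cite{BCK}, which use $e^{x_i}$ and $x_i^3$, the map $s$ need not be onto and $J_s$ may be singular somewhere. By invariance of domain, $s(\dR^n)$ is open and $s^{-1}$ is continuous.

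\begin{definition}
Let $0<r<\infty$ and $0<R\le\infty$. The \emph{entry time} $N(s,f;r,R)$ is the least integer $N$ such that, whenever $\|x^0\|\le R$, some iterate $x^k$ with $0\le k\le N$ is defined and lies in $B[0,r]$. It is $\infty$ if there is no such integer.
\end{definition}

The entry time is nondecreasing in $R$ and nonincreasing in $r$. In bounds on it, $O(1)$ refers to $R\to\infty$ with $s$, $f$ and $r$ fixed.

\subsection{Main Assumptions}

\begin{itemize}
\item[$(H_0)$] The map $f$ is polynomial of degree $d\ge2$. Its homogeneous part of degree $d$ is denoted by $f_d$.
\item[$(H_1)$] $\det J_{f_d}(x)\ne0$ for some $x$.
\item[$(H_2)$] $\det J_{f_d}(x)\ne0$ for all $x\ne0$.
\end{itemize}

\begin{remark}
Assumption $(H_2)$ holds for every complex polynomial, viewed as a map of $\dR^2$. It also holds for the gradient of any polynomial whose leading form has a positive definite Hessian off the origin. The four polynomial test systems of \cite{BCK} satisfy $(H_1)$. No worst-case bound is possible under $(H_1)$ alone: the Jacobian of the test system $(x_2x_1^3-1,\,x_1x_2^3-1)$ is singular on both axes, where no method \eqref{GN} is defined.
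\end{remark}

\begin{lemma}\label{lem:dir}
Assume $(H_0)$, and let $K\subset\dS$ be a compact set on which $\det J_{f_d}\neq0$. There are $r_0,\beta>0$ such that, if $\|x\|\ge r_0$ and $x/\|x\|\in K$, then $J_f(x)$ is nonsingular and
\[
w_f(x):=v_f(x)+x/d\quad\hbox{satisfies}\quad\|w_f(x)\|\le\beta .
\]
Under $(H_2)$ we may take $K=\dS$.
\end{lemma}
\begin{proof}
We have $w_f(x)=[J_f(x)]^{-1}\big(J_f(x)x/d-f(x)\big)$. By Euler's identity the second factor has degree at most $d-1$. Since $J_f(x)=\|x\|^{d-1}\big(J_{f_d}(x/\|x\|)+o(1)\big)$, the first factor exists for large $\|x\|$ and is $O(\|x\|^{1-d})$.
\end{proof}

Part (a) below is the standard estimate recalled in the Introduction.

\begin{proposition}\label{prop:power}
Assume $(H_0)$ and $(H_2)$, and let $r$ be sufficiently large.
\begin{itemize}
\item[(a)] If $s(x)=x$, then $N(s,f;r,R)=\kappa_d\ln R+O(1)$.
\item[(b)] If $s_i(x)=|x_i|^{d-1}x_i$ for all $i$, then $N(s,f;r,R)\le\kappa_d\ln\ln R+O(1)$.
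\end{itemize}
\end{proposition}
\begin{proof}
Let $\|x\|\ge r_0$. In case (a), $g(x)=(1-1/d)x+w_f(x)$. Hence
\[
\|g(x)\|-d\beta\le(1-\tfrac1d)(\|x\|-d\beta),\qquad \|g(x)\|+d\beta\ge(1-\tfrac1d)(\|x\|+d\beta),
\]
which gives the claim for $r>\max\{r_0,d\beta\}$. In case (b), $s_i(g(x))=d|x_i|^{d-1}[w_f(x)]_i$, so $\|g(x)\|\le C\|x\|^{1-1/d}$ for a constant $C>0$. Equivalently, $\|g(x)\|/C^d\le(\|x\|/C^d)^{1-1/d}$. This gives the claim for $r>\max\{r_0,C^d\}$.
\end{proof}

\section{Lower Bounds on the Entry Time}\label{sec:low}

Throughout this section $n\ge1$, and $d\ge3$ is odd. For $c\in\dR^n$ let
\[
F_c(x):=(1+\|x-c\|^{d-1})(x-c).
\]
This is the gradient of a strongly convex polynomial, and it satisfies $(H_0)$ and $(H_2)$. Put $p(u):=u+u^d$ and $q:=p/p'$. Then $v_{F_c}(c+u\theta)=-q(u)\theta$ for $u\in\dR$ and $\theta\in\dS$, and
\begin{equation}\label{q}
q(u)=u/d+o(1),\qquad q'(u)=1/d+o(1)\qquad\hbox{as }|u|\to\infty .
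\end{equation}
Since $1/d\le q(u)/u\le1$, the classical method converges to $c$ from every point.

For $\alpha\in\dR$, write $F_\alpha$ for $F_c$ with $c=(\alpha,0,\dots,0)$. Suppose that $s$ is coordinatewise, and put $\sigma:=s_1$. Changing the sign of $\sigma$ does not change the method, so we take $\sigma$ increasing. The method for $F_\alpha$ leaves the first axis invariant, and acts on it by the map $g_\alpha$ given by
\begin{equation}\label{axis}
\sigma(g_\alpha(u))=\sigma(u)-\sigma'(u)\,q(u-\alpha).
\end{equation}

Our first lemma says that long inward steps force $s$ to have a large derivative. A large derivative, in turn, makes the step sensitive to $c$.

\begin{lemma}\label{lem:growth}
Let $\alpha<a<b$, and let $\phi\in{\cal C}^1([a,b])$ satisfy $\phi(u)-\phi'(u)q(u-\alpha)\le m$ on $[a,b]$. Then
\[
\phi'(b)\ge(\phi(a)-m)\,\frac{p'(b-\alpha)}{p(a-\alpha)}\,.
\]
\end{lemma}
\begin{proof}
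The hypothesis reads $\phi'(u)\ge(\phi(u)-m)\,p'(u-\alpha)/p(u-\alpha)$. Thus $(\phi(u)-m)/p(u-\alpha)$ is nondecreasing. Combine this with the hypothesis at $u=b$.
\end{proof}

\begin{lemma}\label{lem:tails}
Let $\gamma:\{u:|u|\ge r\}\to\dR$ be continuous, and unbounded on both $[r,\infty)$ and $(-\infty,-r]$. Then, for every $k$, each of these half-lines contains a point $u$ such that $u,\gamma(u),\dots,\gamma^k(u)$ all lie outside $[-r,r]$.
\end{lemma}
\begin{proof}
Call a half-line disjoint from $[-r,r]$ a tail. The image of a tail is an unbounded interval, so it contains a tail. Starting from any tail $T_0$, we obtain tails with $\gamma(T_i)\supset T_{i+1}$. Now pull a point of $T_k$ back to $T_0$.
\end{proof}

\begin{theorem}\label{thm:low}
Let $s$ be a generalizing function.
\begin{itemize}
\item[(a)] The points $c$ such that $N(s,F_c;r,\infty)\le1$ for some $r$ all lie in one affine hyperplane.
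\item[(b)] If $s$ is coordinatewise, there are at most two $\alpha\in\dR$ such that $N(s,F_\alpha;r,\infty)<\infty$ for some $r$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Suppose that $c^0,\dots,c^n$ are affinely independent points with this property. Choose a ball $D=B[c^0,r']$ containing the corresponding balls $B[0,r]$. Then
\[
s(x)+J_s(x)v_{F_{c^i}}(x)\in s(D)\qquad\hbox{for }x\notin D,\ i=0,\dots,n.
\]
Subtracting and using \eqref{q}, we see that $J_s(x)\big(c^i-c^0+o(1)\big)$ stays bounded as $\|x\|\to\infty$. The vectors $c^i-c^0$ form a basis, so $J_s$ is bounded.

Let $m$ be the maximum over $D$ of the first component $s_1$. Since $s(\dR^n)$ is open, $s_1(c^0+a\theta)>m$ for some $\theta\in\dS$ and $a>0$, and necessarily $a>r'$. The function $\phi(u):=s_1(c^0+u\theta)$ satisfies $\phi-\phi'q\le m$ on $[a,\infty)$. By Lemma~\ref{lem:growth}, $\phi'(b)\to\infty$ as $b\to\infty$, a contradiction.

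(b) Suppose that $N(s,F_\alpha;r,\infty)<\infty$. After we increase $r$, the map $g_\alpha$ is defined and continuous for $|u|\ge r$. By Lemma~\ref{lem:tails}, it is bounded near $+\infty$ or near $-\infty$. By reflection, it suffices to show that the first case occurs for at most one $\alpha$.

Suppose that $\alpha\ne\alpha'$ and that $|g_\alpha|,|g_{\alpha'}|\le L$ near $+\infty$. Subtracting the two equations \eqref{axis} and using \eqref{q} shows that $\sigma'$ is bounded near $+\infty$. But Lemma~\ref{lem:growth}, with $\phi=\sigma$, $m=\sigma(L)$ and a large $a>L$, gives $\sigma'(b)\to\infty$.
\end{proof}

Next we make part (b) quantitative under the growth condition
\begin{equation}\label{growth}
\liminf_{u\to\infty}\ \sigma(2u)/\sigma(u)>1 .
\end{equation}
It holds for every odd increasing $\sigma$ that is convex on $[0,\infty)$, including the choices $u$, $u^3$ and $\sinh u$ of \cite{BCK}.

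\begin{theorem}\label{thm:loglog}
Let $s$ be coordinatewise, and let $\sigma=s_1$ be odd and satisfy \eqref{growth}. Then, for almost every $\alpha\in\dR$ and every $r>0$,
\[
N(s,F_\alpha;r,R)\ge\kappa_d\ln\ln R-O(1).
\]
\end{theorem}
\begin{proof}
Put $X_j:=2^j$ and $Z_j:=X_j^{1-1/d}/j$, and fix $A>0$. Let $E_j$ be the set of $\alpha\in[-A,A]$ for which $g_\alpha$ is defined and $|g_\alpha|\le Z_j$ on all of $[2Z_j,X_j]$. Let $j$ be large and $\alpha,\alpha'\in E_j$. Lemma~\ref{lem:growth} and \eqref{growth} give
\[
\sigma'(X_j)\ge\big(\sigma(2Z_j)-\sigma(Z_j)\big)\frac{p'(X_j-\alpha)}{p(2Z_j-\alpha)}\ge C\,\sigma(Z_j)\,j^d,
\]
where $C>0$ is independent of $j$ and $\alpha$. On the other hand, \eqref{q} and \eqref{axis} give
\[
\sigma'(X_j)\,\frac{|\alpha-\alpha'|}{2d}\le\big|\sigma(g_\alpha(X_j))-\sigma(g_{\alpha'}(X_j))\big|\le2\sigma(Z_j).
\]
So $E_j$ has diameter $O(j^{-d})$. By the Borel--Cantelli lemma, for almost every $\alpha\in[-A,A]$ both $\alpha$ and $-\alpha$ lie in only finitely many $E_j$. Fix such an $\alpha$.

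We may assume that the entry time is finite for every finite $R$. After increasing $r$, we may then assume that $g_\alpha$ is defined and continuous for $|u|\ge r$. Since $\sigma$ is odd, $g_\alpha(-u)=-g_{-\alpha}(u)$. Hence, for large $j$, the function $|g_\alpha|$ exceeds $Z_j$ somewhere on each of the two intervals $\pm[r,X_j]$.

Let $M_\pm(X)$ be the largest number of steps that a point of $\pm[r,X]$ needs to enter $[-r,r]$, and let $M:=\min\{M_+,M_-\}$. These functions are nondecreasing, and they tend to infinity by Lemma~\ref{lem:tails}. Put $L:=\max\{r,|g_\alpha(r)|,|g_\alpha(-r)|\}$. For large $j$ we have $M_\pm(Z_j)>M_\pm(L)$, so the maximum defining $M_\pm(Z_j)$ is attained in $\pm(L,Z_j]$. By the intermediate value theorem, the image under $g_\alpha$ of each interval $\pm(r,X_j]$ contains $(L,Z_j]$ or $-(L,Z_j]$. Therefore
\[
M(X_j)\ge1+M(Z_j)\qquad\hbox{for all large }j.
\]

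For large $X\in[X_j,X_{j+1})$ put $X':=Z_j$. Then $M(X)\ge1+M(X')$ and
\[
\ln\ln X-\ln\ln X'=\frac1{\kappa_d}+O\Big(\frac{\ln\ln X}{\ln X}\Big).
\]
Iterate $X\mapsto X'$ from $X=R$ until $X$ falls below a fixed large threshold. The values of $\ln X$ decrease geometrically, so the error terms have a bounded sum. Thus $N(s,F_\alpha;r,R)\ge M(R)\ge\kappa_d\ln\ln R-O(1)$. Since $A$ is arbitrary, the proof is complete.
\end{proof}

\section{Generalizing Functions with Short Entry Times}\label{sec:up}

In the variable $y=s(x)$, the iteration \eqref{GN} is an Euler step of unit length for the flow $\dot x=v_f(x)$. This flow needs time about $d\ln R$ to come in from distance $R$, whatever the coordinates. We shall choose $s$ so that the flow spends nearly all of that time in very thin sets of values of $y$, which an Euler step leaves at once. The next lemma provides the profile of $s$ across such a set.

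\begin{lemma}\label{lem:brake}
For all $\delta,\ve,L>0$ there is a smooth $b:\dR\to[0,\infty)$, with compact support in $(0,\delta)$, such that $\int b=L$ and $z\,b(z)\le\ve$ for all $z$.
\end{lemma}
\begin{proof}
Since $\int_0^\delta dz/z=\infty$, we can take $b(z)=\ve\chi(z)/z$ with a suitable cutoff $0\le\chi\le1$.
\end{proof}

\subsection{Coordinatewise functions}

The following theorem shows that no rate can be added to Theorem~\ref{thm:low}(b), and that \eqref{growth} cannot be dropped from Theorem~\ref{thm:loglog}.

\begin{theorem}\label{thm:slow}
Let $\omega(R)\to\infty$ as $R\to\infty$. There is an odd smooth diffeomorphism $\sigma$ of $\dR$ with the following property. For every $n$ and every $f$ satisfying $(H_0)$ and $(H_2)$, there is $r$ such that $s(x):=(\sigma(x_1),\dots,\sigma(x_n))$ satisfies $N(s,f;r,R)\le\omega(R)$ for all large $R$.
\end{theorem}
\begin{proof}
For $j\ge1$ choose $L_j>0$ such that $\omega(R)\ge j^2$ whenever $R\ge\sinh L_j$. Take $b_j$ from Lemma~\ref{lem:brake} with $\delta=\ve=1/j$ and $L=L_j$. Let $\tau$ be the odd function with $\tau'(y)=1+\sum_jb_j(y-j)$ for $y\ge0$, and define $\sigma^{-1}:=\sinh\circ\,\tau$. If $\sigma(R)\ge j+1$, then $R\ge\sinh L_j$. Hence $\sigma(R)=o(\omega(R))$.

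Let $\|x\|\ge r_0$, and consider one coordinate $u=x_i$. The iteration replaces $y=\sigma(u)$ by
\[
y^+=y-\frac{u/d-w}{\tau'(y)\sqrt{1+u^2}}\,,\qquad\hbox{where }|w|\le\beta .
\]
So there is an integer $J>4d$ such that $1/(2d\,\tau'(y))\le y-y^+\le1$ whenever $y\ge J$. For such $y$, if $\tau'(y)=1$, then $y$ drops by at least $1/(2d)$. Otherwise $y=j+z$ with $j\ge J$ and $0<z<1/j$. Then $z\tau'(y)\le2/j<1/(2d)$, and so $y^+<j$. Thus the integer part of $y$ drops at least once in every $2d$ steps, until $0\le y<J$. The case $y\le-J$ is symmetric.

By compactness there is $J'\ge J$ such that $|y|\le J$ implies $|y^+|\le J'$. The interval $[-J',J']$ is therefore invariant. Unless the iterates enter $B[0,r_0]$ earlier, all coordinates of $s(x^k)$ lie in it after at most $2d\,\sigma(R)$ steps. Take $r:=\max\{r_0,\sqrt n\,\sigma^{-1}(J')\}$.
\end{proof}

\subsection{A single function for all degrees}\label{ss:constr}

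On a line, the thin sets separate the space, and some orbits must visit many of them. When $n\ge2$ we can instead shrink them into tiny balls, and aim the step out of each ball so that it misses all the others.

Fix $n\ge2$. Distances on $\dS$ are geodesic, $C(a,h)$ is the closed cap with centre $a$ and radius $h$, and $D$ denotes the differential of a map of $\dS$. No choice below depends on $f$ or $d$.

\medskip\noindent{\bf Step 1: caps and layers.}
For $0<h\le1$, the caps of radius $h$ about a maximal $h$-separated subset of $\dS$ cover $\dS$. By comparison of volumes, at most $m=m(n)$ points of this subset lie within $6h$ of any one of them. A greedy colouring splits it into $m$ classes, possibly empty, in each of which the points are more than $6h$ apart. Do this for $h=2^{-j}/(40m)$, $j=1,2,\dots$, and list the classes consecutively as $A_1,A_2,\dots$. The class $A_k$ has radius
\[
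h_k:=2^{-\lceil k/m\rceil}/(40m).
\]
Since $\sum10h_k=1/4$, we can place intervals $I_k=[\rho_k-5h_k,\rho_k+5h_k]$ end to end, in increasing order, so that they fill $[3/4,1)$.

\medskip\noindent{\bf Step 2: free segments.}
Put
\[
\ve_k:=\frac{2^{-k-1}h_k}{1+|A_k|}\,,\qquad U_k:=\bigcup_{a\in A_k}B[\rho_ka,\ve_k].
\]
We claim that for each $k$ and $a\in A_k$ there is $\xi_{k,a}\perp a$, with $\|\xi_{k,a}\|\le1/2$, such that the segment
\[
S_{k,a}:=\{\rho_ka-t(a+\xi_{k,a}):0\le t\le1\}
\]
misses $U_1\cup\dots\cup U_{k-1}$.

Suppose that the segments for two candidates $\xi,\xi'$ meet the same ball of $U_i$, $i<k$, at parameters $t,t'$. Taking components along and orthogonal to $a$ gives $|t-t'|\le2\ve_i$ and $\|t\xi-t'\xi'\|\le2\ve_i$. Hence $t\|\xi-\xi'\|\le3\ve_i$. The ball is at distance at least $4h_i$ from $\rho_ka$, and $\|a+\xi\|\le4/3$, so $t\ge3h_i$. Thus each ball of $U_i$ excludes a set of candidates of diameter at most $\ve_i/h_i$. These diameters sum to at most $1/2$. Since $n\ge2$, the candidates include a segment of length $1$, and the claim follows.

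Choose $\gamma_k\in(0,\ve_k]$ such that every $S_{k,a}$ is at distance more than $3\gamma_k$ from $U_1\cup\dots\cup U_{k-1}$.

\medskip\noindent{\bf Step 3: aiming.}
Choose a smooth tangent field $Y_k$ on $\dS$ with $\|Y_k\|\le1$ and $Y_k(a)=\xi_{k,a}/\rho_k$ for $a\in A_k$. Choose a smooth function $\nu_k$, supported in $(\rho_k-h_k,\rho_k+h_k)$, with $\nu_k(\rho_k)=0$, $\nu_k'(\rho_k)=1$ and $|\nu_k'|\le1$. For $\rho\in I_k$, let $\Psi_\rho$ be the flow of $Y_k$ at time $\nu_k(\rho)$. We take the support of $\nu_k$ so small that $\|D\Psi_\rho\|\le2$.

By continuity there is $0<\delta_k\le\min\{h_k,1/k\}$ such that
\begin{equation}\label{aim}
\|\rho\Psi_\rho(\theta)-\rho_ka\|\le\gamma_k,\qquad
\big\|\partial_\rho\big(\rho\Psi_\rho(\theta)\big)-(a+\xi_{k,a})\big\|\le\gamma_k
\end{equation}
whenever $a\in A_k$, $\theta\in C(a,\delta_k)$ and $|\rho-\rho_k|\le\delta_k$. Take $b_k$ from Lemma~\ref{lem:brake} with $\delta=\delta_k$, $\ve=1/k$ and $L=1$, and put
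\[
\eta_k:=\min\{\gamma_k,\ \delta_k,\ 1/(2+\max b_k)\}.
\]

\medskip\noindent{\bf Step 4: shrinking.}
Choose smooth functions $\zeta_k,\lambda_k$ with values in $[0,1]$ as follows. The function $\zeta_k$ is nonincreasing on $[0,3h_k]$, equals $1$ on $[0,2h_k]$, vanishes near $3h_k$, and has $|\zeta_k'|\le2/h_k$. The function $\lambda_k$ equals $1$ on $[\rho_k-h_k,\rho_k+h_k]$, vanishes near the ends of $I_k$, and has $|\lambda_k'|\le1/(3h_k)$.

For $\rho\in I_k$, define $\Pi_\rho:\dS\to\dS$ to be the identity outside the disjoint caps $C(a,3h_k)$, $a\in A_k$. Inside such a cap, it moves the point at distance $\ell$ from $a$ along the geodesic towards $a$, to distance
\[
\tilde\ell:=\ell\,\big(1-(1-\eta_k)\lambda_k(\rho)\zeta_k(\ell)\big).
\]
It stretches by $\partial\tilde\ell/\partial\ell\in[\eta_k,7]$ along the geodesic, and by $\sin\tilde\ell/\sin\ell\le1$ across it. So $\Pi_\rho$ is a diffeomorphism, with $\|D\Pi_\rho\|\le7$ and $\|\partial_\rho\Pi_\rho\|\le1$. For $|\rho-\rho_k|\le h_k$ it does not depend on $\rho$, it maps $C(a,2h_k)$ into $C(a,\delta_k)$, and $\|D\Pi_\rho\|\le2\eta_k$ on $C(a,2h_k)$.

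Put $\Phi_\rho:=\Psi_\rho\circ\Pi_\rho$ for $\rho\in I_k$, and $\Phi_\rho:={\rm id}$ for $\rho\le3/4$. This family is smooth, since it is the identity near the ends of each $I_k$. For $\rho\in I_k$, either $\partial_\rho\Pi_\rho=0$ or $\nu_k$ vanishes near $\rho$. Hence
\begin{equation}\label{Phi}
\|D\Phi_\rho\|\le14,\qquad\|\partial_\rho\Phi_\rho\|\le1 .
\end{equation}
In particular $\Phi_\rho$ moves points by at most $5h_k$ when $\rho\in I_k$, so $\Phi_\rho\to{\rm id}$ uniformly as $\rho\to1$.

\medskip\noindent{\bf Step 5: the function $s$.}
Choose a smooth $\chi_k:\dS\to[0,1]$ with $\|\nabla\chi_k\|\le2/h_k$, equal to $1$ on the caps $C(a,h_k)$ and to $0$ outside the caps $C(a,2h_k)$, $a\in A_k$. For $0<\rho<1$ and $\theta\in\dS$, define
\begin{equation}\label{s}
\tau(\rho,\theta):=\ln\rho+\sum_k\chi_k(\theta)\int_{-\infty}^{\rho-\rho_k}b_k(z)\,dz,
\qquad
s\big(e^{\tau(\rho,\theta)}\theta\big):=\rho\,\Phi_\rho(\theta),
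\end{equation}
and $s(0):=0$. The sum is locally finite, and $\tau_\rho:=\partial_\rho\tau\ge1/\rho$.

Let $\rho\in I_k$ and $j=\lceil k/m\rceil$. Each of the first $j-1$ coverings in Step~1 contributes at least $1$ to the sum. Therefore
\[
j-2\le\tau\le k,\qquad\|\nabla_\theta\tau\|\le\sum_{i\le k}2/h_i=O(2^j).
\]
It follows that $s$ is a smooth diffeomorphism from $\dR^n$ onto $B(0,1)$, equal to the identity on $B[0,3/4]$. We use $\rho=\|s(x)\|$ and $\theta=x/\|x\|$ as coordinates of $x\neq0$, so that $\ln\|x\|=\tau$. Since $e>2$,
\begin{equation}\label{Lambda}
\Lambda(x):=\frac{1+\|\nabla_\theta\tau\|}{\|x\|}\to0\qquad\hbox{as }\|x\|\to\infty .
\end{equation}

Finally, define the \emph{$k$th wall} by
\[
W_k:=\{x:\ \rho_k\le\rho\le\rho_k+\delta_k,\ \ \theta\in C(a,2h_k)\hbox{ for some }a\in A_k\}.
\]
By Step~4 and \eqref{aim}, $s(W_k)\subset U_k$. Moreover,
\begin{equation}\label{taurho}
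\tau_\rho=1/\rho\ \hbox{ outside the walls},\qquad
\tau_\rho\le2+b_k(\rho-\rho_k)\le1/\eta_k\ \hbox{ on }W_k .
\end{equation}

\subsection{Two iterations suffice}

\begin{lemma}\label{lem:step}
Let $s$ be given by \eqref{s}, and assume $(H_0)$. Let $x\ne0$ be such that $J_f(x)$ is nonsingular and
\begin{equation}\label{small}
\|w_f(x)\|\,\Lambda(x)\le1/(300d).
\end{equation}
Then $g(x)$ is defined, and the following hold.
\begin{itemize}
\item[(a)] $\|s(g(x))\|\le\rho-1/(6d\,\tau_\rho)$ and $\|s(g(x))-s(x)\|\le2/\tau_\rho$.
\item[(b)] If $x$ lies in no wall, then $\|s(g(x))\|\le1-1/(6d)$.
\item[(c)] If $x\in W_k$ with $k>18d$, then $g(x)$ lies in no wall.
\end{itemize}
\end{lemma}
\begin{proof}
Let $-t$ and $\dot\theta$ be the derivatives of $\rho$ and $\theta$ at $x$ along the vector $v_f(x)=-x/d+w_f(x)$. Then $\|\dot\theta\|\le\|w_f(x)\|/\|x\|\le1/(300d)$. Differentiating $\tau(\rho,\theta)=\ln\|x\|$ gives
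\[
-t\,\tau_\rho+\langle\nabla_\theta\tau,\dot\theta\rangle=-1/d+\langle w_f(x),\theta\rangle/\|x\| .
\]
By \eqref{small}, $|t\,\tau_\rho-1/d|\le1/(300d)$. Since $d\ge2$,
\begin{equation}\label{t}
\frac1{2d\,\tau_\rho}\le t\le\frac{0.51}{\tau_\rho}\le0.51\,\rho .
\end{equation}
By the chain rule, the point $y^+:=s(x)+J_s(x)v_f(x)$ is
\begin{equation}\label{yplus}
y^+=\rho\Phi_\rho(\theta)-t\,\partial_\rho\big(\rho\Phi_\rho(\theta)\big)+u,\qquad u:=\rho\,D\Phi_\rho(\theta)\dot\theta .
\end{equation}
Outside the walls, \eqref{Phi}, \eqref{taurho} and \eqref{t} give $\|u\|\le14\rho/(300d)$ and $t\ge\rho/(2d)$. On $W_k$ we have $\|D\Phi_\rho\|\le4\eta_k$, so $\|u\|\le4\eta_k/(300d)$, while $t\ge\eta_k/(2d)$. In both cases $\|u\|\le t/10$.

The vectors $u$ and $\partial_\rho\Phi_\rho(\theta)$ are orthogonal to the unit vector $\Phi_\rho(\theta)$. Using \eqref{Phi} and $t\le0.51\rho$, we obtain
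\[
\|y^+\|^2\le(\rho-t)^2+(1.1\,t)^2\le\rho^2-\tfrac23\rho t\le(\rho-t/3)^2 .
\]
So $y^+\in B(0,1)$, and $g(x)$ is defined. Also $\|y^+-s(x)\|\le\sqrt2\,t+t/10\le2t$. Together with \eqref{t}, this proves (a). Part (b) follows from (a) and \eqref{taurho}.

For (c), put $z:=\rho-\rho_k\in[0,1/k]$. By \eqref{taurho} and the choice of $b_k$, we have $z\,\tau_\rho\le3/k<1/(6d)$. Hence (a) gives $\|y^+\|<\rho_k$, so $g(x)\notin W_i$ for $i\ge k$. Next let $a\in A_k$ be such that $\theta\in C(a,2h_k)$. Apply \eqref{aim} at the point $\Pi_\rho(\theta)\in C(a,\delta_k)$, recalling that $\partial_\rho\Pi_\rho=0$ here. Then \eqref{yplus} yields
\[
\big\|y^+-\big(\rho_ka-t(a+\xi_{k,a})\big)\big\|\le\gamma_k+t\gamma_k+\|u\|\le3\gamma_k .
\]
Thus $y^+$ is within $3\gamma_k$ of $S_{k,a}$. By Step~2 it lies in no $U_i$ with $i<k$. Since $s(W_i)\subset U_i$, we conclude that $g(x)\notin W_i$ for $i<k$ as well.
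\end{proof}

\begin{theorem}\label{thm:two}
For every $n\ge2$ there is a smooth diffeomorphism $s:\dR^n\to B(0,1)$ with the following properties.
\begin{itemize}
\item[(a)] For every $f$ satisfying $(H_0)$ and $(H_2)$, there is $r$ such that $N(s,f;r,\infty)\le2$.
\item[(b)] For every $d\ge2$ there is $r_d$ such that, for every $f$ of degree $d$ satisfying $(H_0)$ and $(H_1)$, the proportion by volume of points $x^0\in[-R,R]^n$ for which $x^2$ is defined and lies in $B[0,r_d]$ tends to $1$ as $R\to\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
Take $s$ from \eqref{s}. Choose $r_d$ so that $B[0,r_d]$ contains $W_1,\dots,W_{18d}$ and all points with $\rho\le1-1/(6d)$.

(a) By Lemma~\ref{lem:dir} and \eqref{Lambda}, there is $r\ge r_d$ such that Lemma~\ref{lem:step} applies whenever $\|x\|>r$. Let $\|x^0\|>r$. If $x^0$ lies in no wall, then $x^1\in B[0,r_d]$ by Lemma~\ref{lem:step}(b). Otherwise $x^1$ lies in no wall, by Lemma~\ref{lem:step}(c). In that case either $\|x^1\|\le r$ or $x^2\in B[0,r_d]$.

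(b) Call $x$ \emph{slow} if $\tau_\rho\ge(1-\rho)^{-1/2}$, and fix $\bar\rho\in(0,1)$. On each ray from the origin, the values of $\ln\|x\|$ at the non-slow points with $\rho\ge\bar\rho$ form a set of measure at most
\[
\int_{\bar\rho}^1(1-\rho)^{-1/2}\,d\rho=2\sqrt{1-\bar\rho}\,.
\]
The set $\{\rho\le\bar\rho\}$ is bounded. In polar coordinates, the non-slow points of $B[0,R]$ therefore have volume at most $2|\dS|\sqrt{1-\bar\rho}\,R^n+O(1)$. Since $\bar\rho$ is arbitrary, this volume is $o(R^n)$.

Let $K$ be a compact subset of $\{\theta\in\dS:\det J_{f_d}(\theta)\ne0\}$, and let $K'$ be a compact neighbourhood of $K$ in the same set. By Lemma~\ref{lem:dir} and \eqref{Lambda}, Lemma~\ref{lem:step} applies at all distant points with direction in $K'$.

Let $x^0$ be slow, with direction in $K$ and with large norm. Then $\tau_\rho>1/\rho$, so $x^0\in W_k$ for some $k>18d$, and $x^1$ lies in no wall. Moreover $\|s(x^1)-s(x^0)\|\le2\sqrt{1-\rho}$, which tends to $0$ as $\|x^0\|\to\infty$. Since $\Phi_\rho\to{\rm id}$ uniformly, $x^1$ also has large norm and has direction in $K'$. Lemma~\ref{lem:step}(b) now gives $x^2\in B[0,r_d]$. Finally, by $(H_1)$ the zeros of $\det J_{f_d}$ form a null subset of $\dS$, so $\dS\setminus K$ can be given arbitrarily small measure.
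\end{proof}

By Theorem~\ref{thm:low}, the number $2$ in part (a) cannot be lowered, $s$ cannot be taken coordinatewise, and the statement is false for $n=1$.

Reaching a ball is not the same as converging. After a rescaling, however, the method hands over to the classical one, and global convergence becomes uniform on all of $\dR^n$.

\begin{corollary}\label{cor}
Let $n\ge2$ and let $s$ be given by \eqref{s}. Assume $(H_0)$ and $(H_2)$, and suppose that the classical Newton method is well defined and converges to a solution $x^*$ from every point. Then, for each sufficiently large $M$, there is $k_0$ such that the method with generalizing function $s(x/M)$ is well defined and satisfies
\[
\|x^{k_0+k}-x^*\|\le2^{-2^k}\qquad\hbox{for all }k\ge0\hbox{ and all }x^0\in\dR^n .
\]
\end{corollary}
\begin{proof}
Here $J_f$ is nonsingular everywhere, so $w_f$ is bounded on $\dR^n$, say by $\beta$. The points $x^k/M$ are the iterates for $s$ and $\tilde f(x):=f(Mx)$, and $\|w_{\tilde f}\|\le\beta/M$. We work with these rescaled iterates.

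The function $\Lambda$ is bounded for $\|x\|\ge3/4$, so \eqref{small} holds on this whole set when $M$ is large. For large $M$ we also have $\|x+v_{\tilde f}(x)\|\le\frac34(1-\frac1d)+\beta/M\le\frac34$ on $B[0,3/4]$. This ball is therefore invariant, and the method is the classical one there. As in Theorem~\ref{thm:two}(a), the iterates reach $B[0,r_d]$ within two steps. By Lemma~\ref{lem:step}(a) and compactness, $\rho$ then drops by at least a fixed amount per step until $\rho\le3/4$.

Hence, after a bounded number of steps, $(x^k)$ is a classical Newton sequence in $B[0,3M/4]$. Take a small open ball about $x^*$ that is invariant under the classical method, and from which its $k$th error is at most $2^{-2^k}$. The successive preimages of this ball are open and increasing, and they cover $\dR^n$. One of them contains $B[0,3M/4]$.
\end{proof}

The corollary applies to every system $F_c$. For such a system, a fixed number of iterations reaches a given tolerance from every point of every search domain.

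\section{A Well-Conditioned Example}\label{sec:ex}

The function \eqref{s} has a bounded image, and its Jacobian comes arbitrarily close to being singular. If the degree is known and $n$ is even, both features can be avoided. It is then enough to couple the coordinates in pairs.

\begin{theorem}\label{thm:spiral}
Let $n$ be even and $d\ge2$. There is a smooth diffeomorphism $s$ of $\dR^n$ onto itself, with $J_s$ and $J_s^{-1}$ bounded, such that every $f$ of degree $d$ satisfying $(H_0)$ and $(H_2)$ has $N(s,f;r,\infty)\le2$ for some $r$.
\end{theorem}
\begin{proof}
We first work in $\dR^2=\dC$. For $y\ne0$, let $\psi(y)\in[0,2\pi)$ be $\ln|y|-\arg y$ modulo $2\pi$. The spiral $\Gamma:=\{\psi=0\}=\{u^{1+i}:u>0\}$ is closed under multiplication, and $ye^{-\psi(y)}\in\Gamma$.

Choose $\zeta:\dR\to[0,1]$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$, such that $\zeta^{1+i}$ is smooth, with $0^{1+i}:=0$. For instance, take $\zeta=\exp(1-1/\chi)$ with $\chi$ a smooth step from $0$ to $1$. For $0<\ve\le3$ put
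\[
\mu(\psi):=e^{-\psi}\big(\zeta(\psi/\ve)\,\zeta(4-\psi)\big)^{1+i},\qquad G(y):=y\,\mu(\psi(y)),\qquad G(0):=0 .
\]
The function $\mu$ vanishes outside $[\ve,3]$, and $\|\nabla\psi\|=\sqrt2/|y|$. So $G$ is Lipschitz, and smooth off the origin. It takes values in $\Gamma\cup\{0\}$, where it vanishes. Thus $G\circ G=0$.

Along the flow of $V(y):=d\,(y-G(y))$ we have
\[
(\ln|y|)'=d\,(1-{\rm Re}\,\mu)>0,\qquad\psi'=d\,Q,\qquad Q:=1-{\rm Re}\,\mu+{\rm Im}\,\mu .
\]
For $z\le0$ we have $e^z(\cos z-\sin z)\le e^z(1-z)\le1$, so $Q\ge1-e^{-\psi}$. Also $Q=1$ on $[0,\ve]$, so $Q$ is positive everywhere. Hence $\psi$ makes a full turn in a time $T$, during which $\ln|y|$ increases by $P$, where
\[
T=\frac1d\int_0^{2\pi}\frac{d\psi}Q\,,\qquad P=\int_0^{2\pi}\frac{1-{\rm Re}\,\mu}Q\,d\psi .
\]
If $\ve=3$, then $\mu=0$ and $T<P$. As $\ve\to0$ we have $T\to\infty$, because $Q=1-e^{-\psi}$ on $[2\ve,2]$. Meanwhile $P$ stays bounded, since its integrand is $O(1/\ve)$ on $[\ve,2\ve]$, is bounded on $[2,3]$, and equals $1$ elsewhere. By continuity we can fix $\ve$ with $P=T$.

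The trajectory $Y$ of $V$ with $Y(0)=1$ then satisfies $Y(t+T)=e^{(1+i)T}Y(t)$. So
\[
s_0(e^{t+i\theta}):=e^{(1+i)u}\,Y(t-u),\qquad u:=T\theta/(2\pi),
\]
is well defined. It is a diffeomorphism of $\dC\setminus\{0\}$: the value of $\psi(s_0)$ determines $t-u$ modulo $T$, smoothly because $\psi'>0$, and $|s_0|$ then determines $u$. Since $V$ commutes with multiplication by elements of $\Gamma$, we have $J_{s_0}(x)x=V(s_0(x))$. Furthermore,
\[
s_0\big(e^{(1+2\pi i/T)u}x\big)=e^{(1+i)u}s_0(x)\qquad\hbox{for all }u\in\dR .
\]
Both multipliers have modulus $e^u$. So the singular values of $J_{s_0}$ at any point equal those at some point of the unit circle, and $J_{s_0}$ and $J_{s_0}^{-1}$ are bounded.

To smooth $s_0$ at the origin, use a radial cutoff to form a convex combination $\tilde V$ of $V(y)$ and $y$, equal to $y$ near $0$ and to $V$ for $|y|\ge1$. Along its flow $\varphi^t$, the rate $(\ln|y|)'$ lies between two positive constants. Hence $\tilde s(x):=\varphi^t(e^{-t}x)$ is independent of $t$ for large $t$, and defines a smooth diffeomorphism of $\dC$ with $J_{\tilde s}(x)x=\tilde V(\tilde s(x))$. Outside a disc, $s_0^{-1}\circ\tilde s$ commutes with the dilations $x\mapsto e^tx$, $t\ge0$. Therefore $J_{\tilde s}$ and $J_{\tilde s}^{-1}$ are bounded too.

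Now let $s$ act as $\tilde s$ on each of the $n/2$ pairs of coordinates. Let $y^k$ be the block of $s(x^k)$ belonging to one pair. If $\|x^k\|\ge r_0$, then Lemma~\ref{lem:dir} gives
\[
y^{k+1}=y^k-\tilde V(y^k)/d+O(1)=G(y^k)+O(1),
\]
with constants independent of $x^k$. If both $\|x^0\|\ge r_0$ and $\|x^1\|\ge r_0$, then, since $G$ is Lipschitz,
\[
y^2=G\big(G(y^0)+O(1)\big)+O(1)=G(G(y^0))+O(1)=O(1).
\]
So $x^2$ lies in a ball independent of $x^0$.
\end{proof}

\section{Conclusion and Discussion}

For polynomial systems regular at infinity, we have determined how much a fixed change of variables can shorten the first phase of Newton's method. The power transformation used in \cite{BCK} replaces $\ln R$ by $\ln\ln R$. For odd degrees this is optimal among odd coordinatewise functions satisfying \eqref{growth}. No coordinatewise function removes the dependence on $R$ for all systems. Once coordinates may be coupled, the optimal entry time is exactly two.

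The lower bounds use only translates of one system, and arbitrarily small translations suffice. They therefore apply to the setting proposed at the end of \cite{BCK}, in which one generalizing function is reused while the parameters of the system change slightly.

Our results count iterations in exact arithmetic, and they describe the limits of the family \eqref{GN}. We make no claim about running times. Outside this family, Schr\"oder's step $x+d\,v_f(x)$ for multiple roots \cite{Schroeder} reaches a bounded set at once under $(H_2)$, by Lemma~\ref{lem:dir}, although it loses local convergence at a simple root. Apart from Corollary~\ref{cor}, we assert nothing about the iterates after they enter the ball.

We leave two questions open. The first is whether a single diffeomorphism of $\dR^n$ \emph{onto itself} can give a bounded entry time for the systems of every degree. The second concerns systems whose equations have different degrees. For these, $(H_1)$ fails and the Newton direction need not be asymptotically radial.

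\end{document}
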